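# A Sharp Second-Order Converse for Unequal Error Protection Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary two-level unequal error protection (UEP) codes of length $n$ whose ordinary message has a fixed rate $R\in(0,\ln2)$ and whose important message has $k$ nats. For $\ln n\ll k\ll n$, we prove that the distance of the important message is at most $n\delta-(1-o(1))\sqrt{2Vkn}$, with explicit $\delta=\delta(R)$ and $V=V(R)$. Nonlinear codes attain this bound when $\ln n\ll k\ll\ln^2n$ and the ordinary message needs only a small distance. For sublinear ordinary distance, we also show that the best rate of the important message at relative distance $\delta-\epsilon$ has order $\epsilon^2$ as $\epsilon\to0$. The ratio of our two constants for this rate tends to one as $R\to\ln2$.

## I. Introduction

### A. Unequal Error Protection

A packet often combines a short control message, which must survive many errors, with a long payload, which needs little protection. Time-sharing (TS) gives each message its own coordinates. A UEP code lets both use the whole block.

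Linear UEP codes go back to [2], [3]. Asymptotic bounds for two message sets were derived in [4], [5], and further converse bounds appear in [6], [7]. The case of an unprotected payload also arises for non-systematic function-correcting codes [8]. Yao et al. [1] obtained Gilbert–Varshamov (GV) type bounds by packing cubes or Hamming balls, one for each important message. Their most general bound involves the largest number $M^*$ of large, mutually distant connected sets, which they leave undetermined. To our knowledge, none of these works gives a tight second-order bound.

In this paper, we ask how far the bounds of [1] can be improved when the important message is short. Let the ordinary message have fixed rate $R\in(0,\ln2)$ and distance $d_B$. Let $d^*$ be the best distance for an important message of $k$ nats, where $\ln n\ll k\ll n$. With the constants $\delta,V,W$ of Section II, we prove that

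$$n\delta-(1+o(1))\sqrt{2(V+W)kn}\;\le\;d^*\;\le\;n\delta-(1-o(1))\sqrt{2Vkn}.$$

The upper bound holds for every $d_B\ge1$. The lower bound needs $d_B\ln(en/d_B)\ll\sqrt{kn}$. If in addition $k\ll\ln^2n$, then $W$ can be deleted and **the two bounds meet**.

The term $n\delta$ comes from a short averaging argument, and our subject is the second term. It shows that, for $d_B=o(n)$, the best rate at relative distance $\delta-\epsilon$ is $\Theta(\epsilon^2)$. For ordinary codes at relative distance $1/2-\epsilon$, the GV bound and the linear programming bound [9] differ by a factor of order $\ln(1/\epsilon)$. As far as we know, recent improvements such as [10] leave this factor in place.

Our construction combines superposition coding [11] with pairwise sign tests, like the Scheffé tests in [12]. The converse starts from Marton's sequential coupling [13] and the posterior-sampling form of the Elias argument (see [10]). That argument requires the randomness shared by two codewords to leave the message undetermined. Our main tool, Proposition 3.2, requires this only of the partner's codeword, and this weaker requirement yields the sharp constant. We also borrow conditioning on random coordinates [14], soft covering [15], positivity of powers of Gram matrices [16], and low-degree truncation [17].

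All logarithms are natural, $h$ is the binary entropy, and $d_H$ is the Hamming distance. We write $x^t=(x_1,\dots,x_t)$, and $a\ll b$ means $a=o(b)$. Limits may be taken along any sequence of lengths. Error terms are uniform in message and coordinate indices.

Section II introduces the constants, and Section III proves the bounds. Sections IV and V compare them with TS and with [1]. Section VI concludes. Two technical proofs are in the Appendix.

## II. Preliminaries

**Definition 2.1.** An $(n,A,B,d_A,d_B)$-UEP code consists of $A$ subsets of $\{0,1\}^n$, called *clouds*, each with $B$ words. Words in different clouds have distance at least $d_A$. Distinct words in one cloud have distance at least $d_B$.

Fix $R\in(0,\ln2)$ and put
$$B=\lceil e^{nR}\rceil,\qquad k=\ln A,\qquad\tau=\sqrt{k/n}.$$
Let $d^*$ be the largest $d_A$ for which such a code exists.

Let $S,S'$ be independent and uniform on $[-1,1]$. Set $\ell(s)=1/(1+e^{-\beta s})$, $P=\ell(S)$ and $P'=\ell(S')$, where $\beta>0$ is the unique solution of $\mathbb Eh(P)=R$. For $p\in[0,1]$, define $F_p\in L^2[0,1]$ by
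$$F_p(u)=\mathbf 1[u<p]-\Pr(u<P),\qquad\Lambda(p)=\|F_p\|^2.$$
Our constants are
$$\delta=\mathbb E|P-P'|,\qquad V=4\,\mathbb E[P(1-P)(1-S^2)],\qquad W=4\,\mathbb E\langle F_P,F_{P'}\rangle^2.$$
The variable $\Theta=S-\operatorname{sgn}(S-S')$ equals $2F_{P'}(P)$ almost surely, and
$$\mathbb E[\Theta\mid S]=0,\qquad V=4\,\mathbb E[P(1-P)\Theta^2].\tag{1}$$
Since $\delta=2\mathbb E[SP]$ and $\ell'=\beta\ell(1-\ell)$, integration by parts gives $V=4\delta/\beta$.

**Lemma 2.1.** For all $p,p'\in[0,1]$,
$$|p-p'|=\Lambda(p)+\Lambda(p')-2\langle F_p,F_{p'}\rangle,\qquad\Lambda(p)\le\frac\delta2+\frac{R-h(p)}\beta.\tag{2}$$
The inequality is an equality on the support of $P$. Moreover, $\Lambda'$ is Lipschitz and $\Lambda'(P)=-h'(P)/\beta=S$.

**Proof:** The identity is the expansion of $\|F_p-F_{p'}\|^2$. Since $\mathbb EF_P=0$, it gives $\mathbb E\Lambda(P)=\delta/2$ and $\Lambda(p)=\mathbb E|p-P|-\delta/2$. Hence $\Lambda'(p)=2\Pr(P<p)-1$, which is $-h'(p)/\beta$ clipped to $[-1,1]$. So $\Lambda+h/\beta$ is constant on the support of $P$ and smaller elsewhere. Averaging at $p=P$ identifies the constant. ∎

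For the uniform law $\mu$ on a set $\mathcal C$ of words, write
$$p_t=\mu(x_t=1\mid x^{t-1}),\qquad q_t=1-p_t,\qquad\iota_t=-\ln\mu(x_t\mid x^{t-1}).$$
Then $\sum_t\iota_t=\ln|\mathcal C|$. The same quantities for a word $x'$ of a second set carry a prime. Put
$$\xi_t=\mathbf 1[x_t\ne x_t']-\delta+(\iota_t+\iota_t'-2R)/\beta.$$
The *common coupling* samples from every set by the rule $x_t=\mathbf 1[U_t<p_t]$, using the same independent uniform variables $U_t\in[0,1]$. By (2), it satisfies
$$\mathbb E[\xi_t\mid\text{past}]\le-2\langle F_{p_t},F_{p_t'}\rangle.\tag{3}$$

## III. Main Results

Section III-A constructs codes (Theorem 3.1). Section III-B gives two tools for the converse, which is proved in Section III-C (Theorem 3.2). Section III-D combines the two theorems.

### A. Achievability Bound

**Theorem 3.1.** Fix $R\in(0,\ln2)$. If $\ln n\ll k\ll n$ and $d_B\ln(en/d_B)\ll\sqrt{kn}$, then
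$$d^*\ge n\delta-(1+o(1))\sqrt{2(V+W)kn}.$$
If also $k\ll\ln^2n$, the same holds with $V$ in place of $V+W$.

**Proof:** Give each index $i$ a label $s_i\in[-1,1]^n$. Let $c_{i,t}=\ell(s_{i,t})$, and let $Q_i$ be the product Bernoulli law with means $c_{i,t}$. With $\phi_{ij,t}=\operatorname{sgn}(s_{i,t}-s_{j,t})$, define
$$Y_{ij}(x)=\sum_t\Big[(x_t-c_{i,t})(\phi_{ij,t}-s_{i,t})-\langle F_{c_{i,t}},F_{c_{j,t}}\rangle\Big].$$
We have $d_H(x,x')\ge\sum_t\phi_{ij,t}(x_t-x_t')$ and $\ln Q_i(x)=\sum_t[\beta s_{i,t}(x_t-c_{i,t})-h(c_{i,t})]$. Therefore the equality case of (2) gives
$$d_H(x,x')\ge n\delta+Y_{ij}(x)+Y_{ji}(x')+\frac{2nR+\ln Q_i(x)+\ln Q_j(x')}\beta.\tag{4}$$

Fix $\gamma,\varsigma>0$. Let $\mathcal D_i$ consist of the words $x$ with
$$|nR+\ln Q_i(x)|\le\varsigma\tau n,\qquad Y_{ij}(x)\ge-\gamma\tau n/2\quad\text{for all }j\ne i.$$
By (4), these sets have mutual distance at least $n\delta-(\gamma+2\varsigma/\beta)\tau n$. If $Q_i(\mathcal D_i)\ge1/2$, then $|\mathcal D_i|\ge\frac12e^{nR-\varsigma\tau n}$.

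*Random labels.* Take $2A$ independent uniform labels, and draw $X$ from $Q_i$. The terms of $Y_{ij}(X)$ are independent, bounded and centered. By (1), each has variance $(V+W)/4$. Bernstein's inequality gives
$$\Pr\big(Y_{ij}(X)<-\gamma\tau n/2\big)\le\exp\Big(-(1-o(1))\frac{\gamma^2k}{2(V+W)}\Big).\tag{5}$$
The condition on $\ln Q_i(X)$ holds with probability $1-o(1)$ by Chebyshev's inequality. If $\gamma^2>2(V+W)$, a union bound gives $\mathbb EQ_i(\mathcal D_i)\to1$. So some choice of labels has $A$ indices with $Q_i(\mathcal D_i)\ge1/2$.

*Polynomial labels.* If $k\ll\ln^2n$, Appendix A gives $A$ labels such that, for all $i\ne j$,
$$\begin{gathered}\sum_th(c_{i,t})=nR+o(\tau n),\qquad\sum_t\langle F_{c_{i,t}},F_{c_{j,t}}\rangle=o(\tau n),\\ \sum_tc_{i,t}(1-c_{i,t})(\phi_{ij,t}-s_{i,t})^2=nV/4+o(n).\end{gathered}\tag{6}$$
For these fixed labels, (5) holds with $V$ in place of $V+W$. Thus $Q_i(\mathcal D_i)\to1$ whenever $\gamma^2>2V$.

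Finally, carry out either construction at length $n-b$, where $b=\lceil3\varsigma\tau n/(\ln2-R)\rceil$, and append $b$ free coordinates. Each set now has at least $e^{nR+\varsigma\tau n}$ words. A ball of radius $d_B-1$ has $e^{o(\tau n)}$ words, so greedy selection leaves $B$ words at distance at least $d_B$ in each set. The clouds have distance at least $n\delta-(\gamma+O(\varsigma))\tau n$, and $\varsigma$ is arbitrary. ∎

### B. Two Tools for the Converse

We first replace the clouds of a nearly optimal code by sets that are close to product laws.

**Proposition 3.1.** Let $\ln n\ll k\ll n$, and suppose a code has $d_A\ge n\delta-\gamma\tau n$ for a fixed $\gamma>0$. Then there are $m=n-o(n)$ and at least $A/2$ nonempty sets $\mathcal C_i\subset\{0,1\}^m$, with uniform laws $\mu_i$ and vectors $y_i\in[-1,1]^{n-m}$, $c_i\in[0,1]^m$, such that
$$\sum_{t\le m}\xi_t\ge2\langle y_i,y_j\rangle-(\gamma+o(1))\tau n\qquad(i\ne j,\ x\in\mathcal C_i,\ x'\in\mathcal C_j),\tag{7}$$
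$$\mathbb E_{\mu_i}\exp\Big(\frac12\sum_{t\le m}(p_t-c_{i,t})^2\Big)\le e^{o(n)}.\tag{8}$$

**Proof:** Order the coordinates arbitrarily. Choose two cloud indices independently and uniformly, and apply the common coupling. Given $(U_t)$, the two samples are independent and identically distributed. Hence $\mathbb E\langle F_{p_t},F_{p_t'}\rangle\ge\|\mathbb EF_{p_t}\|^2$. Their expected distance is at least $(1-1/A)d_A$, so (3) gives
$$\sum_t\|\mathbb EF_{p_t}\|^2=o(n).$$
Here $\mathbb EF_{p_t}$ is the difference between the tail functions of $p_t$ and $P$. Approximating $h$ uniformly by polynomials, we get $\sum_t|\mathbb Eh(p_t)-R|=o(n)$, uniformly over orderings.

Let $(I,X)$ be a uniform index and a uniform word of its cloud. Let $h_t$ be the average of $H(X_t\mid I,X^{t-1})$ over all orderings. Then $\sum_t|h_t-R|=o(n)$, so some $n_0=o(n)$ has $h_{n_0+1}=R+o(1)$. Put $m=n-n_0$.

Given $(I,X^{n_0})$, let $\mathcal S$ be the set of possible suffixes, and let $Q$ be the product of the marginals of the uniform law on $\mathcal S$. Define
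$$\Upsilon=-\ln|\mathcal S|-\ln Q(X_{n_0+1},\dots,X_n).$$
The average of $\mathbb E\Upsilon$ over orderings is $mh_{n_0+1}-\sum_{t>n_0}h_t=o(n)$. Fix an ordering with $\mathbb E\Upsilon=o(n)$. Since $\mathbb Ee^{-\Upsilon}\le1$, we also have $\mathbb E|\Upsilon|=o(n)$. By Markov's inequality, there is $\omega_n=o(n)$ such that, with probability $1-o(1)$, at least half of $\mathcal S$ satisfies $\Upsilon\le\omega_n$.

Generate the prefixes of all clouds by the common coupling, and set $y_{i,t}=F_{p_t}(U_t)$ for $t\le n_0$. The prefixes of clouds $i$ and $j$ then have distance $\|y_i-y_j\|^2$. By (2), $y_{I,t}^2+\iota_t/\beta$ has conditional mean at most $\delta/2+R/\beta$. Its conditional variance is bounded. So with probability $1-o(1)$,
$$\|y_I\|^2+\frac{\ln B-\ln|\mathcal S|}\beta\le n_0\Big(\frac\delta2+\frac R\beta\Big)+\sqrt n.$$

Fix $U^{n_0}$ so that both events hold for at least half of the indices. For these indices, let $\mathcal C_i$ be the set of suffixes with $\Upsilon\le\omega_n$, and let $c_i$ be the mean of $Q$. Then
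$$\|y_i\|^2\le n_0\delta/2+(\ln|\mathcal C_i|-mR)/\beta+O(\sqrt n).$$
Substituting this in $d_H(x,x')\ge d_A-\|y_i-y_j\|^2$ proves (7), since $\sqrt n\ll\tau n$.

For (8), use $\sqrt{pc}+\sqrt{(1-p)(1-c)}\le e^{-(p-c)^2/2}$ at each coordinate. It gives
$$\mathbb E_{\mu_i}\Big[\sqrt{Q/\mu_i}\,\exp\Big(\frac12\sum_t(p_t-c_{i,t})^2\Big)\Big]\le1.$$
On $\mathcal C_i$ we have $Q/\mu_i\ge\frac12e^{-\omega_n}$, and (8) follows. ∎

The common coupling of two independent uniform indices makes every function of a sample nonnegatively correlated with its copy. Our second tool gives a similar property for tilted couplings of *distinct* indices.

Let $\mu_1,\dots,\mu_M$ be laws on $\{0,1\}^m$, with $M\ge2$ and $m\le n$. Put $\hat x_t=(x_t-p_t)/\sqrt{p_tq_t}$, taken as $0$ if $p_tq_t=0$. In a real Hilbert space $\mathcal H$, take fixed vectors $\alpha_{i,t}$ and vectors $v_t=v_t(i,x^{t-1})$. For a pair $(i,x),(j,x')$, define
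$$\kappa_t=\langle\alpha_{i,t},\alpha_{j,t}\rangle,\qquad K_t=1+\langle\alpha_{i,t}+\hat x_tv_t,\ \alpha_{j,t}+\hat x_t'v_t'\rangle.$$
Assume $K_t\ge0$. Let $\mathbb P_{ij}$ be the law under which $(x_t,x_t')$, given the past, has distribution
$$\mu_i(x_t\mid x^{t-1})\,\mu_j(x_t'\mid x'^{\,t-1})\,K_t/(1+\kappa_t).$$
Let $\mathcal L^{ij}_T$ be the density of the $\mathbb P_{ij}$-law of $x^T$ with respect to $\mu_i$.

**Proposition 3.2.** Let $\ln n\ll k\ll n$ and $\nu=\tau^{3/5}$. Suppose that for constants $C,\eta>0$, all $i\ne j$, all $t$ and all $0\le T\le m$:

1. $\|v_t\|^2\le1-\nu$ and $\|\alpha_{i,t}\|\le C\tau$.
2. $(\alpha_{i,t})_t=\mathcal Te_i$ for one linear map with $\|\mathcal T\|\le C\tau$, where $\|e_i\|^2\le n$ and $\langle e_i,e_j\rangle\le C\tau n$.
3. $|\sum_{t\le T}\kappa_t|\le C\sqrt\tau\,k$.
4. $\mathbb P_{ij}(\mathcal L_T^{ij}>Me^{-\eta k})\le e^{-\eta k}$.

Then, for large $n$ and every Hilbert-valued function $f$ with $\|f\|\le1$, some $i\ne j$ satisfy
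$$\mathbb E_{ij}\langle f(i,x),f(j,x')\rangle\ge-e^{-\eta k/600}.$$

The proof is in Appendix B.

### C. Converse Bound

**Theorem 3.2.** Fix $R\in(0,\ln2)$. If $\ln n\ll k\ll n$, then for every $d_B\ge1$,
$$d^*\le n\delta-(1-o(1))\sqrt{2Vkn}.$$

**Proof:** Suppose that codes with $d_A\ge n\delta-\gamma\tau n$ exist along a sequence of lengths, where $0<\gamma<\sqrt{2V}$. Apply Proposition 3.1.

*Step 1: the tilts.* Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto the polynomials of degree at most $N$. Put $g_c=2\Pi F_c$ and
$$V_1=4\mathbb E[P(1-P)g_{P'}(P)\Theta],\qquad V_2=4\mathbb E[P(1-P)g_{P'}(P)^2].$$
Since $P$ has a bounded density, $g_{P'}(P)\to\Theta$ in mean square as $N\to\infty$. So $V_1,V_2\to V$, and we can fix $N$ and $\lambda>0$ with
$$\lambda V_1/2>\gamma,\qquad\lambda^2V_2/8<1.\tag{9}$$
Implied constants may now depend on $N$ and $\lambda$. Define
$$L_{i,t}=\mathbb E_{\mu_i}F_{p_t},\quad g_{i,t}=2\Pi L_{i,t},\quad G_{i,t}(u)=\lambda\tau u(1-u)g_{i,t}(u),\quad\alpha_{i,t}=\frac{dG_{i,t}}{du}.$$
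Then $\|\alpha_{i,t}\|_\infty=O(\tau)$ and $\int\alpha_{i,t}=0$. We take $\mathcal H$ to be the mean-zero functions in $L^2[0,1]$. By (8) and Jensen's inequality,
$$\sum_t\|L_{i,t}-F_{c_{i,t}}\|=o(n),\qquad\sum_t\|g_{i,t}-g_{c_{i,t}}\|_\infty=o(n).\tag{10}$$

Let $e_i=y_i\oplus(F_{p_t})_{t\le m}$, viewed as a square-integrable function of the variables of the common coupling. Then $\|e_i\|^2\le n$. By (3) and (7), $\langle e_i,e_j\rangle\le\gamma\tau n$ for $i\ne j$ and large $n$. The map $e_i\mapsto(\alpha_{i,t})_t$ is linear with norm $O(\tau)$. This is condition 2 of Proposition 3.2.

*Step 2: expurgation.* Suppose a linear functional of norm at most $\sqrt n$ is at least $\sqrt{2\gamma\tau}\,n$ on $r$ of the vectors $e_j$. Applying it to their sum gives $2\gamma\tau r^2\le r+\gamma\tau r^2$, so $r\le1/(\gamma\tau)$. Hence a functional of norm $O(\sqrt n)$ has absolute value $O(\sqrt\tau\,n)$ on all but $O(\sqrt n)$ of the $e_j$.

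For each $i$, apply this to the functionals
$$e_j\mapsto\tau^{-2}\sum_{t\le T}\langle\alpha_{i,t},\alpha_{j,t}\rangle,\qquad e_j\mapsto\sum_tc_{i,t}^{\,a}\int_0^1u^bL_{j,t}(u)\,du,$$
for integers $T\le m$ and $0\le a,b\le n$. Each $i$ excludes $n^{O(1)}$ indices $j$. By Turán's theorem, we can retain $M\ge A/n^{O(1)}=e^{k-o(k)}$ indices, none of which excludes another.

The first family of functionals gives condition 3. For the second, note that $\int u^bF_c=(c^{b+1}-\mathbb EP^{b+1})/(b+1)$. Together with (10), this shows that every mixed moment of the empirical law of $(c_{i,t},c_{j,t})_{t\le m}$ converges to that of $(P,P')$. So this empirical law converges weakly to the law of $(P,P')$, uniformly over $i\ne j$.

*Step 3: the coupling.* Fix a coordinate and drop $t$ from the notation. Let $\sigma_i=1+\alpha_i$, which is a probability density for large $n$. With $\nu=\tau^{3/5}$, define $\theta^\pm\in[0,1]$ by
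$$\theta^\pm+G_i(\theta^\pm)=p\pm4\nu pq.$$
Since $G_i(u)=O(\tau u(1-u))$ and $G_i$ is $O(\tau)$-Lipschitz,
$$\theta^\pm=p\pm4\nu pq-G_i(p)+O(\tau\nu pq).\tag{11}$$
Put
$$\chi(u)=\tfrac12\big(\mathbf 1[u<\theta^+]+\mathbf 1[u<\theta^-]\big),\qquad v=\sigma_i(\chi-p)/\sqrt{pq},$$
with $v=0$ if $pq=0$. We have $\int\sigma_i\chi=p$ and $\int\sigma_i(\chi-p)^2=(1-2\nu)pq$. So $v\in\mathcal H$ and $\|v\|^2\le(1+O(\tau))(1-2\nu)\le1-\nu$. This gives condition 1.

The function $\sigma_i+\hat xv$ equals $\sigma_i\chi/p$ when $x=1$ and $\sigma_i(1-\chi)/q$ when $x=0$. Hence $K_t\ge0$, and one step of $\mathbb P_{ij}$ has the following description. Draw $U$ with density $\sigma_i\sigma_j/(1+\kappa)$. Each word independently picks one of its two thresholds at random, and outputs $1$ if $U$ is below it. In particular,
$$b_t:=\mathbb P_{ij}(x_t=1\mid\text{past})-p=\frac{\int\sigma_i\alpha_j(\chi-p)}{1+\kappa}=G_j(p)+O(\tau\nu pq).\tag{12}$$
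Here we used (11) and $\int|\chi-p|=O(pq)$.

The bias $b_t$ does not depend on $x'$. Therefore
$$\mathcal L^{ij}_T=\prod_{t\le T}\Big(1+\frac{b_t(x_t-p_t)}{p_tq_t}\Big),$$
where a factor is $1$ if $p_tq_t=0$. Every factor is $1+O(\tau)$, so $\mathcal L^{ij}_m\le e^{o(n)}$. Thus (8) also holds under $\mathbb P_{ij}$, for both words. Combining this with Step 2, for every continuous $\psi$ on $[0,1]^4$ and every fixed $\varsigma>0$ we get
$$\mathbb P_{ij}\Big(\Big|\frac1n\sum_t\psi(p_t,p_t',c_{i,t},c_{j,t})-\mathbb E\psi(P,P',P,P')\Big|>\varsigma\Big)\le e^{-\Omega(n)}.\tag{13}$$

*Step 4: one word does not reveal its partner.* The increments of $\ln\mathcal L^{ij}_T$ are $O(\tau)$. Their conditional means are nonnegative, and by (12) they equal
$$\tfrac12\lambda^2\tau^2p_tq_t\,g_{j,t}(p_t)^2+o(\tau^2).$$
By (10) and (13), these means sum to at most $(\lambda^2V_2/8+\varsigma)k$, except with probability $e^{-\Omega(n)}$. By Azuma's inequality, $\ln\mathcal L_T^{ij}$ exceeds the sum of its conditional means by more than $\varsigma k$ with probability $e^{-\Omega(k)}$. Since $M\ge e^{k-o(k)}$, (9) gives condition 4 for small enough $\varsigma$ and $\eta$.

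*Step 5: the distance.* Write $G=G_i+G_j$. Given the chosen thresholds $\theta,\theta'$, the two bits differ with probability
$$|\theta-\theta'|+\operatorname{sgn}(\theta-\theta')\big(G(\theta)-G(\theta')\big)+O(\tau^2).$$
The second term is $O(\tau)$-Lipschitz in $(\theta,\theta')$. Replacing its arguments by $(p,p')$ therefore costs $O(\tau\nu)$.

Put $f_t=\frac12(F_{\theta^+}+F_{\theta^-})$, which depends only on $(i,x^{t-1})$. By Lemma 2.1 and (11), the average of $|\theta-\theta'|$ over the thresholds is
$$\Lambda(p)-\Lambda'(p)G_i(p)+\Lambda(p')-\Lambda'(p')G_j(p')-2\langle f_t,f_t'\rangle+O(\nu^2).$$
By (12), the conditional mean of $\iota_t$ is $h(p)+h'(p)G_j(p)+O(\tau\nu)$, where $h'G_j$ is extended continuously to $0$ and $1$. Using (2), we obtain
$$\mathbb E_{ij}[\xi_t\mid\text{past}]\le-2\langle f_t,f_t'\rangle+\psi_t+\psi_t'+O(\nu^2),\tag{14}$$
where
$$\psi_t=\big(\operatorname{sgn}(p-p')-\Lambda'(p)\big)G_i(p)+\big(\operatorname{sgn}(p-p')+h'(p)/\beta\big)G_j(p),$$
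and $\psi_t'$ is obtained by exchanging the two words.

By (10), replacing $g_{i,t},g_{j,t}$ with $g_{c_{i,t}},g_{c_{j,t}}$ changes $\sum_t(\psi_t+\psi_t')$ by $o(\tau n)$. After this change, $(\psi_t+\psi_t')/\tau$ is a fixed continuous function of $(p_t,p_t',c_{i,t},c_{j,t})$. At $(P,P',P,P')$, Lemma 2.1 gives
$$\psi_t=-\lambda\tau\,\Theta P(1-P)\big(g_P(P)+g_{P'}(P)\big).$$
By (1), this has mean $-\lambda\tau V_1/4$. So (13) yields
$$\mathbb E_{ij}\sum_t(\psi_t+\psi_t')=-(\lambda V_1/2+o(1))\tau n.$$

Finally, let $f(i,x)=n^{-1/2}\big(y_i\oplus(f_t)_{t\le m}\big)$, so that $\|f\|\le1$. Sum (14), use $\nu^2\ll\tau$, and compare with (7). For every $i\ne j$,
$$2\,\mathbb E_{ij}\langle f(i,x),f(j,x')\rangle\le-\big(\lambda V_1/2-\gamma-o(1)\big)\tau.$$
Since $k\gg\ln n$, we have $\tau\gg e^{-\eta k/600}$. By (9), this contradicts Proposition 3.2. ∎

### D. Exact Distance and Positive Rates

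Theorems 3.1 and 3.2 together give the following expansion.

**Corollary 3.1.** Fix $R\in(0,\ln2)$. If $\ln n\ll k\ll\ln^2n$ and $d_B\ln(en/d_B)\ll\sqrt{kn}$, then
$$d^*=n\delta-(1+o(1))\sqrt{8\delta kn/\beta}.$$

**Corollary 3.2.** Fix $R\in(0,\ln2)$ and a sequence $d_B=o(n)$. Let $A_n(\epsilon)$ be the largest $A$ for which a code with $d_A\ge(\delta-\epsilon)n$ exists. As $\epsilon\to0^+$,
$$\frac{1-o(1)}{2(V+W)}\epsilon^2\le\liminf_{n\to\infty}\frac{\ln A_n(\epsilon)}n\le\limsup_{n\to\infty}\frac{\ln A_n(\epsilon)}n\le\frac{1+o(1)}{2V}\epsilon^2.$$

**Proof:** Suppose the upper bound fails. Then there are $c>1/(2V)$ and $\epsilon_l\to0$ such that $\ln A_n(\epsilon_l)\ge c\epsilon_l^2n$ for arbitrarily large $n$. Choose such lengths $n_l$ with $\epsilon_l^2n_l\gg\ln n_l$, and keep $\lceil\exp(c\epsilon_l^2n_l)\rceil$ clouds. This contradicts Theorem 3.2. The lower bound follows in the same way from Theorem 3.1, taking $n_l$ so large that also $d_B\ln(en_l/d_B)\ll\epsilon_ln_l$. ∎

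**Remark 3.1.** The Cauchy–Schwarz inequality gives $W\le4(\mathbb E\Lambda(P))^2=\delta^2$. The ratio of the two constants is therefore at most $1+\beta\delta/4$, which tends to $1$ as $R\to\ln2$.

## IV. Comparison with Time-Sharing and Earlier Bounds

Let $d_B=o(n)$. The union bound, the cube construction and the ball construction of [1] give the important message positive rate up to the relative distances
$$h^{-1}(\ln2-R),\qquad\tfrac12(1-R/\ln2),\qquad\tfrac12-2h^{-1}(R),\tag{15}$$
respectively. The middle value is also the limit of TS with optimal component codes, by the Plotkin and GV bounds.

Every family of sets counted by $M^*$ in [1, Theorem 3.2] contains a UEP code with $d_B=1$. So Theorem 3.2 above also bounds $M^*$, whatever shapes replace the cubes and balls.

The second-order term separates optimal UEP codes from ordinary codes. For $\ln n\ll k\ll\ln^2n$, dual BCH codes of length $n=2^r-1$ carry $k$ nats at distance $n/2-o(\sqrt{kn})$ [19]. In UEP codes, algebraic labels remove the contribution $W$, but no construction removes $V$.

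## V. Numerical Values

Table I gives rounded values of the constants. Here $\delta_0$ is the largest of the three values in (15). The last column is the ratio of the constants in Corollary 3.2.

**Table I. Constants at four payload rates**

| $\beta$ | $R/\ln2$ | $\delta_0$ | $\delta$ | $V$ | $W$ | $1+W/V$ |
|---|---|---|---|---|---|---|
| 4.55 | 0.500 | 0.280 | 0.426 | 0.375 | 0.099 | 1.26 |
| 3 | 0.674 | 0.163 | 0.361 | 0.481 | 0.062 | 1.13 |
| 2 | 0.814 | 0.093 | 0.281 | 0.562 | 0.035 | 1.06 |
| 1 | 0.944 | 0.028 | 0.159 | 0.636 | 0.010 | 1.02 |

## VI. Conclusion

For a fixed payload rate and $\ln n\ll k\ll n$, every binary UEP code falls short of the distance $n\delta$ by at least $(1-o(1))\sqrt{2Vkn}$. With a lightly protected payload, this loss is attained for $k\ll\ln^2n$. For larger $k=o(n)$, we determine its order but only place the constant between $\sqrt{2V}$ and $\sqrt{2(V+W)}$. Labels satisfying (6) for larger $k$ would close this gap. When $d_B$ is linear in $n$, the converse still holds, but we do not claim that it is tight.

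## Appendix

### A. Labels Satisfying (6)

We use Weil's bound [18, Theorem 5.38]. If $q$ is prime and $g\in\mathbb F_q[z]$ has $1\le\deg g<q$, then $|\sum_{z\in\mathbb F_q}e^{2\pi\mathrm ig(z)/q}|\le(\deg g-1)\sqrt q$.

While $r>\sqrt n$ coordinates remain, remove a block of prime length $q\in(r/2,r]$, which exists by Bertrand's postulate. The lengths satisfy $q>\sqrt n/2$ and $\sum\sqrt q=O(\sqrt n)$. Set all labels to $0$ on the remaining coordinates.

Let $L=\lceil3k/\ln n\rceil+1$. Since $k\ll\ln^2n$, we have $L\ll\sqrt k$. On each block $q^{L-1}\ge A$, so we can give the indices distinct monic polynomials $g_i$ of degree $L$ with zero constant term. For $z\in\mathbb F_q$, put
$$s_{i,z}=w(g_i(z)/q),\qquad w(x)=4\operatorname{dist}(x,\mathbb Z)-1.$$
The map $w$ sends the uniform law on $\mathbb R/\mathbb Z$ to that of $S$.

For $i\ne j$, the polynomial $ag_i+bg_j$ is nonconstant unless $a\equiv b\equiv0\pmod q$. By Weil's bound and Weyl's criterion, the points $(g_i(z)/q,g_j(z)/q)$ equidistribute on the torus, uniformly over pairs and blocks. With (1), this gives the third relation in (6).

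The summands in the first two relations are Lipschitz functions $\psi$ on the torus. By (2), they have bounded second derivatives away from finitely many lines. A second difference of step $1/(4r)$ along either axis therefore has squared $L^2$ norm $O(r^{-3})$. Parseval's identity gives
$$\sum_{r\le\|\omega\|_\infty<2r}|\hat\psi(\omega)|^2=O(r^{-3}),\qquad\text{and hence}\qquad\sum_{\|\omega\|_\infty\ge r}|\hat\psi(\omega)|=O(r^{-1/2}).$$
Use Weil's bound for frequencies that are nonzero modulo $q$, and this tail bound for the other nonzero frequencies. The sum over a block is then $q\int\psi+O(L\sqrt q)$. The two integrals are $R$ and $0$, and the total error is $O(L\sqrt n)=o(\tau n)$. ∎

### B. Proof of Proposition 3.2

Rescale the $e_i$ and enlarge $C$ so that $\|\mathcal T\|\le1$, $\|e_i\|^2\le Ck$ and $\langle e_i,e_j\rangle\le C\tau k$. Condition 4 at $T=0$ gives $M\ge e^{\eta k}$. Condition 3 gives $\prod_{t\le T}(1+\kappa_t)=e^{o(k)}$ for $i\ne j$. Polynomial factors in $n$ are also $e^{o(k)}$. Put
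$$\rho=\tau^{-1/100},\qquad D=\Big\lfloor\frac{\eta k}{4\ln(1/\tau)}\Big\rfloor.$$
Then $D\to\infty$, and for large $n$,
$$\rho^{-D}\le e^{-\eta k/500},\qquad\sum_{r\le D}\frac{(2C\rho^2k/\nu)^r}{r!}\le\Big(\frac{2eC\rho^2k}{\nu D}\Big)^D\le\tau^{-D}\le e^{\eta k/4}.\tag{16}$$
We will compare $\prod_tK_t$ with a positive semidefinite truncation of degree $D$.

*Step 1: tensor notation.* Fix $T$. Let $\varphi(i,x)$ be Hilbert-valued with $\mathbb E_{\mu_i}[\|\varphi\|^2\mid x^{T-1}]\le2$, and define
$$\Phi=\mathbb E_{\mu_i}\Big[\varphi\otimes\bigotimes_{t>T}(1\oplus\hat x_tv_t)\ \Big|\ x^{T-1}\Big].$$
For $T=0$ there is no conditioning. For $J\subset\{T+1,\dots,m\}$, let $\Phi_J$ be the component that lies in the summand $\mathcal H$ of $\mathbb R\oplus\mathcal H$ exactly at the coordinates in $J$. Then
$$\sum_J(1-\nu)^{-|J|}\|\Phi_J\|^2\le2.\tag{17}$$
To see this, replace $v_t$ by $v_t/\sqrt{1-\nu}$, which has norm at most $1$, and integrate the coordinates from last to first. Since $v_t$ is determined by the past, each step is a contraction by the conditional Bessel inequality $\|\mathbb Eg\|^2+\|\mathbb E\hat x_tg\|^2\le\mathbb E\|g\|^2$.

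On $\mathbb R\oplus\mathcal H$, define
$$X_{i,t}(c\oplus v)=\langle\alpha_{i,t},v\rangle\oplus0,\qquad\Gamma(c\oplus v)=c\oplus(1-\nu)^{1/4}v.$$
We also write $\Gamma$ for its tensor power. Expand $\bigotimes_{t>T}(1+aX_{i,t})=\sum_ra^rX_i^{(r)}$, and put
$$Z_j(\Phi)^2=\sum_{r\le D}\rho^{2r}\|\Gamma^{-1}X_j^{(r)}\Phi\|^2.$$

*Step 2: averaging over the partner.* For weights $\pi_j\ge0$, let $\mathsf G_r$ be the Gram matrix with entries $\sqrt{\pi_j\pi_l}\langle e_j,e_l\rangle^r$. We claim that
$$\|\mathsf G_r\|\le\frac2\tau\|\pi\|_1(C\tau k)^r+2\|\pi\|_\infty(Ck)^r.\tag{18}$$
Let $|\mathsf G_r|$ and $\mathsf G_r^+$ be the entrywise absolute value and positive part. Since $\mathsf G_r$ is positive semidefinite, $z^\top|\mathsf G_r|z\le2z^\top\mathsf G_r^+z$. For odd $r$ and a nonnegative unit vector $z$, the right side is at most $2\|\pi\|_1(C\tau k)^r+2\|\pi\|_\infty(Ck)^r$. This bounds the norm of $|\mathsf G_r|$, and hence that of $\mathsf G_r$. For even $r\ge2$, use $|\mathsf G_r|\le Ck|\mathsf G_{r-1}|$ entrywise. The case $r=0$ is immediate.

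The vector $(\bigotimes_{t\in J}\alpha_{j,t})_{|J|=r}$ is the image of $e_j^{\otimes r}$ under a fixed map of norm at most $1/\sqrt{r!}$. This map applies $\mathcal T^{\otimes r}$ and averages over the orderings of each $J$. Applying this to each component of $X_j^{(r)}\Phi$ gives
$$\sum_j\pi_j\|\Gamma^{-1}X_j^{(r)}\Phi\|^2\le\frac{\|\mathsf G_r\|}{r!}\sum_J\binom{|J|}r(1-\nu)^{-|J|/2}\|\Phi_J\|^2\le\frac{2\|\mathsf G_r\|}{r!}\Big(\frac2\nu\Big)^r.$$
The last step uses (17) and $\binom ur(\nu/2)^r\le(1+\nu/2)^u\le(1-\nu)^{-u/2}$. Since $\rho^2\tau\ll\nu$, (16) and (18) yield
$$\sum_j\pi_jZ_j(\Phi)^2\le e^{o(k)}\|\pi\|_1+4e^{\eta k/4}\|\pi\|_\infty.\tag{19}$$
In particular, $Z_j(\Phi)^2\le5e^{\eta k/4}$ for every $j$.

Now let $T\ge1$, and fix $(i,x^{T-1})$, which determines $\Phi$. For $j\ne i$, take $\pi_j=\mathcal L^{ij}_{T-1}/M$ if this is at most $e^{-\eta k}$. Set all other weights to $0$. Then $\mathbb E_{\mu_i}\|\pi\|_1\le1$. For each $j$, the omitted event has $\mathbb P_{ij}$-probability at most $e^{-\eta k}$ by condition 4. So (19) gives
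$$\frac1M\sum_{j\ne i}\mathbb E_{ij}Z_j(\Phi)^2\le e^{o(k)}.\tag{20}$$

*Step 3: coefficients of degree $D$ are small.* Let
$$K_t(a,b)=1+\langle a\alpha_{i,t}+\hat x_tv_t,\ b\alpha_{j,t}+\hat x_t'v_t'\rangle,$$
extended bilinearly to complex $a,b$. With $X=X_{i,t}$ and $Y=X_{j,t}^*$,
$$K_t(a,b)=\big\langle1\oplus\hat x_tv_t,\ (1+aX)(1+bY)(1\oplus\hat x_t'v_t')\big\rangle.$$
Since $X^2=Y^2=0$, we have $(1+aX)(1+bY)=(1+bY)\mathcal N_t(1+aX)$, where
$$\mathcal N_t=(1-bY)(1+aX)(1+bY)(1-aX).$$
For $|a|=|b|=\rho$, this equals $1+ab(XY-YX)+O(\rho^3\tau^3)$. Here $XY$ is multiplication by $\kappa_t$ on $\mathbb R$ and vanishes on $\mathcal H$. The operator $YX$ acts only on $\mathcal H$ and has norm $O(\tau^2)$. Because $\rho^2\tau^2\ll\nu$,
$$\|\Gamma\mathcal N_t\Gamma\|\le|1+ab\kappa_t|+O(\rho^3\tau^3)\le\exp\big(\operatorname{Re}(ab)\kappa_t+O(\rho^3\tau^3)\big).$$
For $i\ne j$, condition 3 bounds the product of these norms over $t>T$ by $\exp(O(\rho^2\sqrt\tau\,k+\rho^3\tau k))=e^{o(k)}$.

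Let $\Phi'$ be built from a function $\varphi'(j,x')$ as in Step 1. Under $\mu_i\otimes\mu_j$, conditionally on both pasts before time $T$,
$$\mathbb E\Big[\langle\varphi,\varphi'\rangle\prod_{t>T}K_t(a,b)\Big]=\sum_{r,s}a^rb^s\Big\langle X_j^{(s)}\Phi,\ \Big(\bigotimes_{t>T}\mathcal N_t\Big)X_i^{(r)}\Phi'\Big\rangle.\tag{21}$$
Each $\mathcal N_t$ is a polynomial in $a,b$. So dropping the summands with $r>D$ or $s>D$ does not change any coefficient of degree at most $D$ in each variable. By Cauchy's estimate on $|a|=|b|=\rho$, every coefficient of $a^rb^s$ in (21) with $\max(r,s)=D$ has absolute value at most
$$\rho^{-D}e^{o(k)}Z_j(\Phi)Z_i(\Phi').\tag{22}$$

*Step 4: removing the truncation.* For a polynomial $Q(a,b)$, let $[Q]_D$ be the sum of its coefficients of degree at most $D$ in each variable. Write $f=f(i,x)$ and $f'=f(j,x')$, and define
$$\Sigma_T=\frac1{M^2}\sum_{i\ne j}\mathbb E_{\mu_i\otimes\mu_j}\Big(\langle f,f'\rangle\prod_{t\le T}K_t\cdot\Big[\prod_{t>T}K_t(a,b)\Big]_D\Big).$$

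Put $w_0=1\oplus\hat x_Tv_T$ and $w_1=0\oplus\alpha_{i,T}$, so that $K_T(a,b)=\sum_{l,l'\in\{0,1\}}a^lb^{l'}\langle w_l,w'_{l'}\rangle$. In $\Sigma_T-\Sigma_{T-1}$, all terms cancel except those in which the factor at time $T$ raises a degree from $D$ to $D+1$. At most $4(D+1)^2$ terms remain.

Each remaining term involves a coefficient of (21) with $\max(r,s)=D$, for $\varphi=f\otimes w_l$ and $\varphi'=f'\otimes w'_{l'}$. These functions satisfy the bound required in Step 1. The coefficient is averaged over $i\ne j$ and over the past under $\mathbb P_{ij}$, with weight $\prod_{t<T}(1+\kappa_t)=e^{o(k)}$. By (22), the Cauchy–Schwarz inequality, and (20) for each of the two words,
$$|\Sigma_T-\Sigma_{T-1}|\le e^{-\eta k/500+o(k)}.\tag{23}$$

It remains to bound $\Sigma_0$. Let $\Phi_i$ be the vector of Step 1 for $T=0$ and $\varphi=f$, and let $\Psi_i=\sum_{r\le D}X_i^{(r)*}\Phi_i$. Then
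$$\Sigma_0=\frac1{M^2}\sum_{i\ne j}\langle\Psi_i,\Psi_j\rangle\ge-\frac1M\max_i\|\Psi_i\|^2.$$
By the Cauchy–Schwarz inequality, (17), and $\binom{u+r}r\nu^r(1-\nu)^u\le1$,
$$\|X_i^{(r)*}\Phi_i\|^2\le\frac{(Ck)^r}{r!}\sum_J\binom{|J|+r}r\|(\Phi_i)_J\|^2\le\frac{2(Ck/\nu)^r}{r!}.$$
So (16) gives $\Sigma_0\ge-e^{-3\eta k/4+o(k)}$. Summing (23) over $T$,
$$\Sigma_m=\frac1{M^2}\sum_{i\ne j}\Big(\prod_{t\le m}(1+\kappa_t)\Big)\mathbb E_{ij}\langle f,f'\rangle\ge-e^{-\eta k/500+o(k)}.$$
Each product is $e^{o(k)}$. Hence some $i\ne j$ satisfy $\mathbb E_{ij}\langle f,f'\rangle\ge-e^{-\eta k/600}$ for large $n$. ∎

## References

[1] L. Yao, S. Yuan, Y. Li, H. Zhang, J. Wang, G. Yan, and Z. Ma, "Achievability bounds on unequal error protection codes," arXiv:2405.03288, 2024.

[2] B. Masnick and J. Wolf, "On linear unequal error protection codes," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[3] L. A. Dunning and W. E. Robbins, "Optimal encodings of linear block codes for unequal error protection," *Inf. Control*, vol. 37, 1978.

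[4] L. A. Bassalygo, V. A. Zinov'ev, V. V. Zyablov, M. S. Pinsker, and G. Sh. Poltyrev, "Bounds for codes with unequal protection of two sets of messages," *Probl. Inf. Transm.*, vol. 15, 1979.

[5] T. Kasami, S. Lin, V. K. Wei, and S. Yamamura, "Coding for the binary symmetric broadcast channel with two receivers," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[6] S. I. Bross and S. Litsyn, "Improved upper bounds for codes with unequal error protection," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[7] S. Borade and S. Sanghavi, "Some fundamental coding theoretic limits of unequal error protection," in *Proc. IEEE ISIT*, 2009.

[8] C. Rajput, K. L. Jagatti, and B. S. Rajan, "On optimal encodings and systematicity in function-correcting codes," arXiv:2610.09011, 2026.

[9] R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

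[10] O. Alrabiah and V. Guruswami, "Binary code rate bounds via classical–quantum channels," arXiv:2608.09347, 2026.

[11] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[12] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[15] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[16] V. M. Sidel'nikov, "On mutual correlation of sequences," *Soviet Math. Dokl.*, vol. 12, 1971.

[17] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

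[18] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge Univ. Press, 1997.

[19] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.
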